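\documentclass[conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Zcal}{\mathcal{Z}}

\begin{document}

\title{A Short Proof of the Security Rate Theorem\\ for Discrete Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Yu, Li and Li that characterizes the
tradeoff among coding rate, key rate, wiretapper distortion and security rate
in the Shannon cipher system with lossless communication. The setting is
theirs: an i.i.d.\ source, finite alphabets, and a per-letter distortion
measure under which every source letter can be reproduced with zero
distortion. The sender permutes the source block according to the key and then
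compresses it. Secrecy follows from one exponential moment bound on the
empirical mutual information between a block and a guess, capped at the key
rate. This bound multiplies across blocks, so superblock attacks are handled by
Markov's inequality, with no typical sets, no binning and no enumeration of
distortion patterns. The permutations depend only on the blocklength, the key
rate and the alphabets. The same bound also gives the optimal distortion-based
equivocation.
\end{abstract}

\section{Introduction}

In Shannon's cipher system \cite{Shannon}, a sender A uses a shared secret key
to convey a source to a receiver B over a link that a wiretapper can read.
Perfect secrecy needs a key rate of at least the source entropy. With less key,
the remaining secrecy is traditionally quantified by equivocation
\cite{Shannon}, \cite{Wyner}.

Yamamoto \cite{Yamamoto} used the wiretapper's distortion instead. Schieler and
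Cuff observed that a little side information can destroy such a guarantee
\cite{SC1}. They therefore gave the wiretapper a rate-limited helper, the
henchman, and solved the resulting problem for attacks on a single block
\cite{SC2}. Yu, Li and Li \cite{YLL} let the henchman code over $l$ blocks of
length $n$, with $l\to\infty$ before $n\to\infty$. They called the henchman
rate then needed the \emph{security rate}, and determined its optimal value.
Their later papers \cite{YLL2}, \cite{YLL3} return to single-block attacks, over
noisy channels, and \cite{WM}, \cite{IW} study the success probability of a
single guess. The proof in \cite{YLL} is the only one we know for the
superblock theorem.

The order of the limits causes two difficulties. A positive fraction of the
blocks is atypical, and the adversaries may spread their distortion unevenly
over the blocks. The proof in \cite{YLL} establishes three concentration
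properties of a binned random codebook, estimates the posterior distribution of
the codeword index, separates the blocks whose encoding failed, and sums over
all patterns of block distortions.

In this paper we replace these steps by one inequality. We assign to a guess
$z$ of a block $x$ the cost $\min\{R_K,\hat I(x;z)\}$, where $R_K$ is the key
rate and $\hat I$ is the empirical mutual information. For a suitable cipher,
an exponential moment of this cost is at most polynomial in $n$ for
\emph{every} ciphertext and \emph{every} guess. Atypical blocks therefore need
no separate treatment. The cost does not involve the distortion, so there are
no patterns to enumerate, and the formula of \cite{YLL} comes out of Jensen's
inequality at the end. Only textbook facts are used, and no secrecy theorem is
assumed.

What we contribute is this analysis, and the other ingredients are borrowed.
Permuting before compressing was studied by Kang and Liu \cite{KL}. Closest to
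our construction is \cite{YLL3}, which uses independent random permutations,
indexed by the key, against a single-block henchman. Making a Chernoff bound
hold for all guesses at once follows \cite{SC2} and \cite{YLL}. Empirical mutual
information is a familiar score in universal decoding \cite{CK}, and our use of
Markov's inequality is patterned on the lossy source coding converse of Kostina
and Verd\'u \cite{KV}. Ciphers that are universal in the source and the
distortion level appear, for a different secrecy measure, in \cite{WM}. Our
converse is the time-sharing attack of \cite{YLL}, with B's decoding errors
taken into account.

\section{Problem Formulation and Preliminaries}

The source is i.i.d.\ with distribution $P_S$ on a finite alphabet $\Scal$, and
the wiretapper's alphabet $\Zcal$ is finite. The distortion measure
$d:\Scal\times\Zcal\to[0,\infty)$ is extended to sequences by averaging, and
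$\min_z d(s,z)=0$ for every $s$.\footnote{This normalization is stated in
\cite{SC2} and is implicit in \cite{YLL}, whose converse assigns distortion
zero to lossless decryption. It cannot be dropped: if $d\equiv1$ and $D_E<1$,
no attack succeeds at any rate.} Logarithms are to base 2, $[t]$ denotes
$\{1,\dots,\lfloor t\rfloor\}$, and $R,R_K,D_E\ge0$.

\subsection*{Superblock attacks}

We recall the model of \cite{YLL}.

\begin{defn}
An $(n,R,R_K)$ code uses a key $K$ that is uniform on $[2^{nR_K}]$ and
independent of $S^n$. A sends $M=f(S^n,K)\in[2^{nR}]$, and B outputs
$\hat S^n=g(M,K)\in\Scal^n$.
\end{defn}

The code is applied to $l$ successive blocks with independent keys, which
produces the messages $M^l=(M_1,\dots,M_l)$.

\begin{defn}
In an $(l,r)$ henchman code, the henchman maps $(S^{nl},M^l)$ to an index in
$[2^{nlr}]$, and the wiretapper maps this index and $M^l$ to
$Z^{nl}\in\Zcal^{nl}$. Both maps may be stochastic and may depend on the code
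of A and B.
\end{defn}

\begin{defn}
Let $p_l(r)$ be the largest value of $\Pbb[d(S^{nl},Z^{nl})\le D_E]$ over
$(l,r)$ henchman codes, with $p_l(r)=0$ for $r<0$. The security rate of the
code of A and B is
\[
R_H(D_E)=\sup\Big\{r:\lim_{l\to\infty}p_l(r)=0\Big\}.
\]
\end{defn}

In \cite{YLL}, a rate $r$ is called secure if
$\limsup_l p_l(r-\epsilon)\le\epsilon$ for all $\epsilon>0$. Since $p_l$ is
nondecreasing, this says exactly that $r\le R_H(D_E)$.

\begin{defn}\label{def:ach}
We call $(R,R_K,R_H,D_E)$ achievable if, for every $\epsilon>0$ and all large
$n$, some $(n,R',R_K')$ code with $R'\le R+\epsilon$ and
$R_K'\le R_K+\epsilon$ has
\[
\Pbb[\hat S^n\ne S^n]\le\epsilon,\qquad R_H(D_E)\ge R_H-\epsilon.
\]
\end{defn}

\begin{defn}
The distortion-based equivocation of a code is
$R_{DE}(D_E)=\min\frac1nI(S^n;V^n|M)$, where the minimum is over channels
$p(v^n|s^n,m)$ with $\Ebb d(S^n,V^n)\le D_E$.
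\end{defn}

\subsection*{Standard facts}

For $x\in\Scal^n$ and $z\in\Zcal^n$, let $T_x$ be the type of $x$, and let
$\hat I(x;z)$ be the mutual information of the joint type of $(x,z)$. Let
$R(P,D)$ be the minimum of $I(S;Z)$ subject to $S\sim P$ and
$\Ebb d(S,Z)\le D$, and write $R(D)=R(P_S,D)$. We use the following.

\emph{(F1) Counting types} \cite[Ch.~2]{CK}. There are at most
$(n+1)^{|\Scal||\Zcal|}$ joint types. At least $(n+1)^{-|\Scal|}2^{nH(T_x)}$
sequences have type $T_x$. Given $z$, at most $2^{nH_Q(S|Z)}$ sequences have
joint type $Q$ with $z$.

\emph{(F2) Regularity} \cite[Lemma~7.2]{CK}; see also \cite[Prop.~1]{IW}. For
$D\ge0$, the function $R(P,D)$ is convex in $D$ and continuous in $(P,D)$. It
vanishes for $D\ge\max d$, so the continuity is uniform.

\emph{(F3) Direct source coding theorems} \cite{CK}. Let $(U_i,W_i)$ be i.i.d.\
pairs on finite alphabets, with the $W_i$ (possibly constant) known to both
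encoder and decoder. Any rate above $H(U|W)$ suffices to reproduce the sequence
$(U_i)$ exactly. For $D\ge0$, any rate above $R(D)$ suffices to reproduce the
source with distortion at most $D$. In both cases the probability of success
tends to one with the length.

\section{Main Results}

We prove the following, which is Theorem~1 of \cite{YLL}.

\begin{thm}\label{thm:main}
For a source and a distortion measure as in Section~II, the tuple
$(R,R_K,R_H,D_E)$ is achievable if and only if
\[
R\ge H(S)\quad\text{and}\quad R_H\le\Gamma(R_K,D_E),
\]
where
\begin{equation}\label{eq:Gamma}
\Gamma(R_K,D_E)=\min_{\substack{0\le\lambda\le1,\ D\ge0\\ \lambda D\le D_E}}
(1-\lambda)R_K+\lambda R(D).
\end{equation}
\end{thm}

We abbreviate \eqref{eq:Gamma} to $\Gamma$. The companion result of \cite{YLL}
on equivocation follows from the same estimates; see Appendix~\ref{app:cor}.

\begin{cor}\label{cor:eq}
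Theorem~\ref{thm:main} remains true if $R_H(D_E)$ is replaced by
$R_{DE}(D_E)$ in Definition~\ref{def:ach}.
\end{cor}

For Hamming distortion and $D_E=0$, this recovers the classical optimal
equivocation $\min\{R_K,H(S)\}$.

\section{Converse of Theorem \ref{thm:main}}

Take a code as in Definition~\ref{def:ach}, and put
$\eta=1/n+\epsilon\log|\Scal|$. Fano's inequality gives $H(S^n|M,K)\le n\eta$.
Hence
\begin{align}
nH(S)=H(S^n|K)&\le n(R+\epsilon+\eta),\label{eq:fano1}\\
H(S^n|M)&\le n(R_K+\epsilon+\eta).\label{eq:fano2}
\end{align}

Let $(\lambda,D)$ attain \eqref{eq:Gamma}. The henchman describes the first
$\lfloor\lambda l\rfloor$ blocks within distortion $D$, at $R(D)+\epsilon$ bits
per letter. He describes the other blocks exactly, at $R_K+2\epsilon+\eta$ bits
per letter, using their messages as side information. On those blocks the
wiretapper outputs letters of zero distortion.

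As $l\to\infty$, each of the two groups of blocks is either always empty or
grows without bound. By (F3) and \eqref{eq:fano2}, both descriptions succeed
with probability tending to one, and the overall distortion is then at most
$\lambda D\le D_E$. Thus $p_l(r)\to1$ for every $r>\Gamma+2\epsilon+\eta$, and
\[
R_H-\epsilon\le R_H(D_E)\le\Gamma+2\epsilon+\eta.
\]
Letting $n\to\infty$ and then $\epsilon\to0$, here and in \eqref{eq:fano1},
gives $R_H\le\Gamma$ and $R\ge H(S)$.

\section{Achievability of Theorem \ref{thm:main}}\label{sec:ach}

Suppose $R\ge H(S)$ and $R_H\le\Gamma$, and fix $\epsilon>0$. Let
$L=\lfloor2^{nR_K}\rfloor$ be the number of keys.

\emph{Codebook:} The codebook is a public list $\pi_1,\dots,\pi_L$ of
permutations of the $n$ coordinates, supplied by Theorem~\ref{thm:cipher}
below.

\emph{Encoding:} A forms $Y=\pi_K^{-1}S^n$. Whatever the value of $K$, the
sequence $Y$ is i.i.d.\ with distribution $P_S$. In particular, \emph{$Y$ is
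independent of $K$}. A compresses $Y$ with an ordinary source code of rate
$R+\epsilon$ and sends the result as $M$.

\emph{Decoding:} B decompresses $M$ and applies $\pi_K$. By (F3), the error
probability is at most $\epsilon$ for all large $n$.

\begin{thm}\label{thm:cipher}
There are permutations $\pi_1,\dots,\pi_L$, depending only on $n$, $R_K$ and
the alphabets, with the following property. For every $P_S$ and $d$ as in
Section~II and every $D_E\ge0$, the code above has
\[
R_H(D_E)\ge\Gamma(R_K,D_E)-\delta_n,
\]
where the sequence $\delta_n$ depends only on $P_S$ and $d$, and tends to zero.
\end{thm}

Theorem~\ref{thm:cipher} is proved in Appendix~\ref{app:thm}. Since
$\delta_n\le\epsilon$ for all large $n$, it completes the proof of
Theorem~\ref{thm:main}.

\section{Conclusion}

For finite-alphabet i.i.d.\ sources, permuting and then compressing attains the
optimal security rate. The proof also explains the form of $\Gamma$. Up to
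vanishing terms, the henchman must pay for each block the smaller of the key
rate and the empirical mutual information with its reconstruction. The blocks
on which the second quantity is smaller make up the fraction $\lambda$ in
\eqref{eq:Gamma}.

\appendices

\section{Proof of Theorem \ref{thm:cipher}}\label{app:thm}

For $x\in\Scal^n$ and $z\in\Zcal^n$, define
\begin{align*}
c(x,z)&=\min\{R_K,\hat I(x;z)\},\\
\Delta(x)&=\sup_{D\ge0}|R(T_x,D)-R(D)|.
\end{align*}
The first lemma shows that a large cost $c$ is unlikely, and the second that a
small distortion requires a large cost. They are proved in
Appendices~\ref{app:moment} and~\ref{app:jensen}.

\begin{lem}\label{lem:moment}
Let $A_n=(n+1)^{|\Scal|(|\Zcal|+1)}$ and
$B_n=2A_n\log e+2n\log(|\Scal||\Zcal|)$. There are permutations
$\pi_1,\dots,\pi_L$ such that, for all $y\in\Scal^n$ and $z\in\Zcal^n$,
\[
\frac1L\sum_{k=1}^L2^{nc(\pi_ky,z)}\le B_n.
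\]
\end{lem}

\begin{lem}\label{lem:jensen}
Let $(X,V)$ have any distribution on $\Scal^n\times\Zcal^n$ with
$\Ebb d(X,V)\le D_E$. Then
\[
\Ebb c(X,V)\ge\Gamma-\Ebb\Delta(X).
\]
\end{lem}

Use the permutations of Lemma~\ref{lem:moment}, and set
\[
\delta_n=\Ebb\Delta(S^n)+\tfrac1n\log B_n.
\]
Since $T_{S^n}\to P_S$ in probability and $\Delta\le\log|\Scal|$, (F2) gives
$\Ebb\Delta(S^n)\to0$. Since $B_n$ is polynomial in $n$, we get $\delta_n\to0$.

We have $S^n=\pi_KY$, with $K$ uniform and independent of $Y$. So
Lemma~\ref{lem:moment} says that
\begin{equation}\label{eq:key}
\Ebb\big[2^{nc(S^n,z)}\,\big|\,Y\big]\le B_n\quad\text{for every }z\in\Zcal^n.
\end{equation}

Let $\gamma>0$ and $r=\Gamma-\delta_n-2\gamma$. We must show that
$p_l(r)\to0$, and may assume $r\ge0$. Take any $(l,r)$ henchman code. By
conditioning on its private randomness, we may assume it is deterministic. Let
$X_i$, $Y_i$ and $V_i$ be the $i$th blocks of the source, the permuted source
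and $Z^{nl}$, and put
\[
C=\frac1l\sum_{i=1}^lc(X_i,V_i),\qquad
\bar\Delta=\frac1l\sum_{i=1}^l\Delta(X_i).
\]
Condition on $Y^l=(Y_1,\dots,Y_l)$. This fixes $M^l$, so $(V_1,\dots,V_l)$ lies
in a fixed list $\mathcal L$ of at most $2^{nlr}$ sequences. The pairs
$(X_i,Y_i)$ are independent, so \eqref{eq:key} gives
\begin{align*}
\Ebb\big[2^{nlC}\,\big|\,Y^l\big]
&\le\sum_{(z_1,\dots,z_l)\in\mathcal L}\ \prod_{i=1}^l
\Ebb\big[2^{nc(X_i,z_i)}\,\big|\,Y_i\big]\\
&\le2^{nlr}B_n^l.
\end{align*}
By Markov's inequality and the choice of $r$,
\[
\Pbb\big[C\ge\Gamma-\Ebb\Delta(S^n)-\gamma\big]\le2^{-nl\gamma}.
\]

For any outcome with $d(S^{nl},Z^{nl})\le D_E$, apply Lemma~\ref{lem:jensen} to
the empirical distribution of the $l$ pairs $(X_i,V_i)$. It gives
$C\ge\Gamma-\bar\Delta$. Therefore
\[
p_l(r)\le2^{-nl\gamma}+\Pbb\big[\bar\Delta>\Ebb\Delta(S^n)+\gamma\big],
\]
which tends to zero as $l\to\infty$ by the law of large numbers.
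\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:moment}}\label{app:moment}

Draw the permutations independently and uniformly, and fix $y$ and $z$. Each
$\pi_ky$ is uniform on the sequences of type $T_y$. By (F1), $(\pi_ky,z)$ has
any given joint type $Q$ with probability at most
$(n+1)^{|\Scal|}2^{-nI_Q(S;Z)}$. Summing over $Q$ gives
\[
\Ebb\,2^{n\hat I(\pi_ky;z)}\le A_n.
\]
The variables $W_k(y,z)=2^{n(c(\pi_ky,z)-R_K)}$, $k\in[L]$, are independent,
lie in $[0,1]$, and have mean at most $A_n2^{-nR_K}\le A_n/L$. Since
$2^w\le1+w$ on $[0,1]$,
\begin{align*}
\Ebb\sum_{y,z}2^{\sum_kW_k(y,z)}
&\le(|\Scal||\Zcal|)^n(1+A_n/L)^L\\
&\le(|\Scal||\Zcal|)^ne^{A_n}=2^{B_n/2}.
\end{align*}
Fix permutations for which the sum over $(y,z)$ is at most $2^{B_n/2}$. Then
$\sum_kW_k(y,z)\le B_n/2$ for every $y$ and $z$. Multiplying by
$2^{nR_K}/L\le2$ proves the lemma.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:jensen}}\label{app:jensen}

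The joint type of $(x,z)$ is feasible in the minimum that defines
$R(T_x,d(x,z))$. Hence $\hat I(x;z)\ge R(d(x,z))-\Delta(x)$, and
\[
c(x,z)\ge\min\{R_K,R(d(x,z))\}-\Delta(x).
\]
Let $\lambda$ be the probability of the event $R(d(X,V))<R_K$. Let $D$ be the
conditional mean of $d(X,V)$ on this event, with $D=0$ if $\lambda=0$. Then
$\lambda D\le D_E$, because $d\ge0$. By the convexity of $R(\cdot)$,
\[
\Ebb\min\{R_K,R(d(X,V))\}\ge(1-\lambda)R_K+\lambda R(D)\ge\Gamma.
\]
The two displays prove the lemma.\hfill$\blacksquare$

\section{Proof of Corollary \ref{cor:eq}}\label{app:cor}

Write $X=S^n$. For achievability, use the code of Section~\ref{sec:ach}, and
let $V$ be generated from $(X,M)$ by any channel with $\Ebb d(X,V)\le D_E$.
Since $V-(X,M)-Y$ is a Markov chain and $M$ is a function of $Y$,
\[
I(X;V|M)=I(X,Y;V|M)\ge I(X;V|Y).
\]
By Jensen's inequality and \eqref{eq:key},
\begin{align*}
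&n\Ebb c(X,V)-I(X;V|Y)=\Ebb\log\frac{2^{nc(X,V)}p(X|Y)}{p(X|Y,V)}\\
&\qquad\le\log\sum_{y,v}p(y,v)\sum_xp(x|y)2^{nc(x,v)}\le\log B_n.
\end{align*}
Lemma~\ref{lem:jensen} now gives $R_{DE}(D_E)\ge\Gamma-\delta_n$.

For the converse, \eqref{eq:fano1} and \eqref{eq:fano2} still hold. Let
$(\lambda,D)$ attain \eqref{eq:Gamma}. A zero-distortion function $V$ of $X$
has $I(X;V|M)\le H(X|M)\le n(R_K+\epsilon+\eta)$. The memoryless test channel
attaining $R(D)$ has $I(X;V|M)\le I(X;V)=nR(D)$. Mix these two channels with
weights $1-\lambda$ and $\lambda$. The expected distortion is at most
$\lambda D\le D_E$, and $I(X;V|M)$ is convex in the channel, so
$R_{DE}(D_E)\le\Gamma+\epsilon+\eta$. Let $n\to\infty$ and then
$\epsilon\to0$.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Shannon}
C.~E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst.
Tech. J.}, vol.~28, no.~4, pp.~656--715, 1949.

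\bibitem{Wyner}
A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54,
no.~8, pp.~1355--1387, 1975.

\bibitem{Yamamoto}
H.~Yamamoto, ``Rate-distortion theory for the Shannon cipher system,''
\emph{IEEE Trans. Inf. Theory}, vol.~43, no.~3, pp.~827--835, 1997.

\bibitem{SC1}
C.~Schieler and P.~Cuff, ``Rate-distortion theory for secrecy systems,''
\emph{IEEE Trans. Inf. Theory}, vol.~60, no.~12, pp.~7584--7605, 2014.

\bibitem{SC2}
C.~Schieler and P.~Cuff, ``The henchman problem: Measuring secrecy by the
minimum distortion in a list,'' arXiv:1410.2881, 2014.

\bibitem{YLL}
L.~Yu, H.~Li, and W.~Li, ``Secrecy communication with security rate measure,''
arXiv:1504.04239, 2015.

\bibitem{YLL2}
L.~Yu, H.~Li, and W.~Li, ``Source-channel secrecy for Shannon cipher system,''
arXiv:1601.04396, 2016.

\bibitem{YLL3}
L.~Yu, H.~Li, and W.~Li, ``Joint source-channel secrecy using uncoded schemes:
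Towards secure source broadcast,'' arXiv:1607.07040, 2016.

\bibitem{WM}
N.~Weinberger and N.~Merhav, ``A large deviations approach to secure lossy
compression,'' arXiv:1504.05756, 2015.

\bibitem{IW}
I.~Issa and A.~B. Wagner, ``Measuring secrecy by the probability of a
successful guess,'' arXiv:1507.02342, 2015.

\bibitem{KL}
W.~Kang and N.~Liu, ``Compressing encrypted data and permutation cipher,''
arXiv:1408.5666, 2014.

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for
Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.

\bibitem{KV}
V.~Kostina and S.~Verd\'u, ``Fixed-length lossy compression in the finite
blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6,
pp.~3309--3338, 2012.

\end{thebibliography}

\end{document}
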